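# Sharing the cost without knowing it: Oblivious Routing for Multicommodity Buy-at-Bulk with Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multicommodity buy-at-bulk* problem, $k$ terminal pairs send flow through an undirected $n$-node network. An edge carrying $x$ units costs its length times $f(x)$, where $f$ is concave. We ask for an *oblivious* routing: the demands are independent random variables with given finite distributions, each pair selects its path from its own demand alone, and $f$ is unknown. The benchmark is the expected cost of an optimum that knows $f$ and all demands.

Tree embeddings lose a factor $O(\log n)$ in this setting. Constant factors are known for a single sink with fixed demands, and for rent-or-buy costs with a known price.

We give a randomized polynomial-time construction of one oblivious routing that is within $O(1/(1-\alpha))$ of the benchmark, simultaneously for all $\alpha<1$ and all concave costs with $f(\lambda x)\le\lambda^\alpha f(x)$ for $\lambda\ge1$. This class contains the power laws $x^\alpha$, and the dependence on $\alpha$ is optimal. For every family of costs that are concave on a log-log scale, we also determine the best simultaneous ratio up to an absolute constant. The construction combines strict cost shares for Steiner forest with a light spanner that is split into layers of geometrically decreasing weight.

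## 1 Introduction

An instance of *multicommodity buy-at-bulk* consists of a connected undirected graph $G=(V,E)$ on $n$ nodes, edge lengths $c_e>0$, and pairs $(s_1,t_1),\dots,(s_k,t_k)$ of distinct nodes with demands $q_i\ge0$. A solution sends $q_i$ units along one $s_i,t_i$-path for each $i$. It costs $\sum_e c_ef(x_e)$, where $x_e$ is the total flow on $e$. Throughout, a *cost function* $f$ is concave and non-decreasing, with $f(0)=0$ and $f(x)>0$ for $x>0$. The function $\min\{x,M\}$ gives *rent-or-buy*, a constant positive charge gives Steiner forest, and $x^\alpha$ is the classical model of economies of scale going back to Gilbert [14].

We study the problem when routes must be fixed before tariffs and traffic are known. The $q_i$ are independent, and their distributions have finite support and are listed in the input. We assume that they are not all identically zero. An *oblivious routing* names an $s_i,t_i$-path for every $i$ and every positive value of $q_i$. We write $\mathtt{cost}_f$ for its expected cost under $f$. We write $\mathtt{opt}_f$ for the expected cost of the best solution chosen after $f$ and all demands are revealed. With deterministic demands, the question is whether one routing can be good for many cost functions at once.

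For a single sink and fixed demands the answer is yes. Guha, Meyerson and Munagala [17] gave a constant factor for known $f$. Goel and Estrin [15] raised the question of unknown $f$, and Goel and Post [16] found one tree that is a constant approximation for all $f$.

With many sinks, the tree embedding method of Awerbuch and Azar [3, 9] loses $O(\log n)$ in expectation. Gupta, Hajiaghayi and Räcke [18] developed a general theory of oblivious network design with polylogarithmic guarantees. For known costs and demands, Gholami and Hajiaghayi [13] recently obtained $O(\log k)$, even with a different function on each edge. Andrews [1] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness for general $f$, unless NP has quasi-polynomial randomized algorithms.

Rent-or-buy is the main exception. Kumar, Gupta and Roughgarden [21] gave the first constant factor. Gupta, Kumar, Pál and Roughgarden [19] reduced the problem to finding Steiner forest algorithms with *strict* cost shares. Becchetti, Könemann, Leonardi and Pál [5] obtained the ratio $6.828$ by letting the components of a forest grow a second time, with budgets tied to their cost. Fleischer, Könemann, Leonardi and Schäfer [11] improved this to $5$. Random demands were treated for Steiner costs by Karger and Minkoff [20] and by Garg, Gupta, Leonardi and Sankowski [12].

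**Our Contribution.** We show that strict cost shares suffice for all power laws at once.

**Theorem 1** *There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-n}$, returns an oblivious routing with the following property. For every $\alpha\in[0,1)$ and every cost function satisfying $f(\lambda x)\le\lambda^\alpha f(x)$ for all $\lambda\ge1$ and $x>0$,*
$$\mathtt{cost}_f\le \frac{O(1)}{1-\alpha}\cdot\mathtt{opt}_f .$$

The class includes fixed charges and is closed under sums and minima. All hidden constants in this paper are absolute, and we have not optimized them. Some restriction on the demands is necessary, since arbitrary correlation forces a loss of $\Omega(\log n)$ already for Steiner trees [6].

Theorem 1 is one point on a trade-off. Let $a_f(x)=f(x)/x$ be the unit price, and let $a_f(0)\le\infty$ be its limit at $0$. For $M>0$ and an integer $\kappa\ge2$, put
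$$\gamma_f(M,\kappa)=\sum_{h=-1}^{\infty}\frac{a_f(M\kappa^h)}{a_f(M)},\qquad \gamma_f(M,\infty)=\frac{a_f(0)}{a_f(M)} .$$
A *schedule* assigns a value $\kappa(M)\in\{2,3,\dots,\infty\}$ to each $M>0$.

**Theorem 2** *For every instance and every schedule there is an oblivious routing such that, for all cost functions $f$,*
$$\mathtt{cost}_f\le O(1)\cdot\sup_{M>0}\gamma_f(M,\kappa(M))\cdot\mathtt{opt}_f .$$
*Given access to $\min\{\kappa(M),n\}$, it can be found in polynomial time with probability at least $1-2^{-n}$.*

Call $f$ *regular* if $\log f(e^y)$ is concave in $y$, that is, if its economies of scale never weaken as the volume grows. Examples are $x^\alpha$ for $0\le\alpha\le1$, $\min\{x,M\}$, and minima of multiples of these.

**Corollary 1** *For a known regular $f$, given by its values, an oblivious routing with $\mathtt{cost}_f\le O(1)\cdot\mathtt{opt}_f$ can be found in randomized polynomial time.*

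For a family $\mathcal F$ of cost functions, let $\sigma(\mathcal F)$ be the infimum of all $\rho$ such that every instance has an oblivious routing with $\mathtt{cost}_f\le\rho\cdot\mathtt{opt}_f$ for all $f\in\mathcal F$. Define
$$\Gamma(\mathcal F)=\sup_{M>0}\ \inf_{\kappa\in\{2,3,\dots,\infty\}}\ \sup_{f\in\mathcal F}\ \gamma_f(M,\kappa).$$

**Theorem 3** *Every non-empty family $\mathcal F$ of regular cost functions has $\sigma(\mathcal F)=\Theta(\Gamma(\mathcal F))$. The lower bound uses deterministic demands and no complexity assumption.*

So for regular costs, not seeing the other demands loses only a constant, while not knowing the cost function loses $\Theta(\Gamma(\mathcal F))$.

**Corollary 2** *The power laws $x^\alpha$ with $0\le\alpha\le1-\epsilon$, where $0<\epsilon\le1/2$, have $\sigma=\Theta\big(\epsilon^{-1}/\log\epsilon^{-1}\big)$. Rent-or-buy with an unknown price in $[1,\Lambda]$, where $\Lambda\ge16$, has $\sigma=\Theta(\log\Lambda/\log\log\Lambda)$.*

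The algorithm has two phases. The first solves rent-or-buy at a sparse sequence of prices, selected in the manner of Goel and Post [16]. Budgeted growth, as in [5] and in the form analyzed by Bateni, Hajiaghayi and Marx [4], then lets each pair use just one bought component per price. What remains is a collection of separate problems, each asking to route traffic between the nodes of a tree.

The tree itself may give very long routes, and in general no network is both light and of constant stretch. The second phase builds a network with layers $H_0,H_1,\dots$ whose weights fall geometrically, such that every pair has constant stretch *within each layer*. A long route therefore runs mostly through very small layers, where traffic is concentrated and unit prices are low.

The layers come from Awerbuch's ball growing [2], applied to nets as in [10]. Their weight is bounded by a potential that telescopes over distance scales, a strategy known from light spanners [7, 22]. We use a different potential and give a full proof.

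**Organization of this paper.** Section 2 collects what we need about Steiner forests. Section 3 describes the algorithm and Section 4 analyzes it. The main technical lemma is proved in Section 5, and the lower bounds in Section 6.

## 2 Two tools from the Steiner forest problem

For a cost function $f$, the unit price $a_f$ is non-increasing. Hence $f$ is subadditive, and
$$f(x)\le f(y)+a_f(y)\,x\qquad\text{for all }x\ge0,\ y>0. \tag{1}$$

Let $d$ be the shortest-path metric of $G$. We work in the complete graph on $V$ with lengths $d$, and we allow walks. Replacing each edge by a fixed shortest path and erasing loops keeps a routing oblivious. By monotonicity and subadditivity, it does not raise the cost for any $f$.

Forests span $V$, so isolated nodes count as components. We write $d_F$ for the distance after the components of a forest $F$ have been contracted. For a set $S$ of pairs, $\mathtt{sf}(S)$ is the minimum length of a forest that connects each pair in $S$.

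### 2.1 Strictness and sampling

The next statement adds the approximation and strictness guarantees of [5, Theorem 1], both equal to $2+\sqrt2$. It also follows from [11].

**Theorem 4 (See [5, 11])** *There is a deterministic polynomial-time algorithm $\mathcal A$ that returns a Steiner forest $\mathcal A(S)$ for any set $S$ of pairs and satisfies*
$$c(\mathcal A(S))+\sum_{i\in S}d_{\mathcal A(S\setminus\{i\})}(s_i,t_i)\le7\cdot\mathtt{sf}(S).$$

Let $\mathtt{opt}_M$ denote $\mathtt{opt}_f$ for $f(x)=\min\{x,M\}$. For a forest $F$ put
$$B_F(M)=M\,c(F)+\sum_i \mathbf E[\min\{q_i,M\}]\cdot d_F(s_i,t_i).$$
Routing every pair on a shortest path with $F$ contracted shows that
$$\mathtt{opt}_M\le B_F(M). \tag{2}$$
The sampling argument of [19, 12] gives a converse.

**Lemma 1** *Let $S$ contain each $i$ independently with probability $\pi_i=\mathbf E[\min\{1,q_i/M\}]$. Then $\mathbf E[B_{\mathcal A(S)}(M)]\le7\cdot\mathtt{opt}_M$.*

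**Proof:** We have $d_{\mathcal A(S)}(s_i,t_i)\le d_{\mathcal A(S\setminus\{i\})}(s_i,t_i)$, because the left side vanishes if $i\in S$ and the two sides agree otherwise. The right side is independent of the event $i\in S$. Thus
$$\sum_i\pi_i\,\mathbf E[d_{\mathcal A(S)}(s_i,t_i)]\le\mathbf E\Big[\sum_{i\in S}d_{\mathcal A(S\setminus\{i\})}(s_i,t_i)\Big],$$
and Theorem 4 gives $\mathbf E[B_{\mathcal A(S)}(M)]\le7M\cdot\mathbf E[\mathtt{sf}(S)]$.

Since the demands are independent, we can generate $S$ by first drawing them and then keeping each $i$ with probability $\min\{1,q_i/M\}$. Fix the demands, and let $x$ be the flow of an optimal solution for $\min\{\cdot,M\}$. The paths of the kept pairs connect $S$. They contain an edge $e$ with probability at most $\min\{1,x_e/M\}$. Hence $M\cdot\mathbf E[\mathtt{sf}(S)]\le\mathtt{opt}_M$. ■

### 2.2 Budgeted growth

We quote the guarantees of prize-collecting clustering from Section 3 of [4] (Lemmas 7 and 8 of the arXiv version).

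**Theorem 5 (See [4])** *Given a graph with edge lengths and node budgets $\phi_v\ge0$, one can compute in polynomial time a forest $Y$ with $c(Y)\le2\sum_v\phi_v$, and numbers $y_{U,v}\ge0$ for node sets $U$ and $v\in U$, such that:*

1. *$\sum_U y_{U,v}=\phi_v$ for every node $v$;*
2. *for every edge $e$, the numbers $y_{U,v}$ for which $e$ leaves $U$ sum to at most $c_e$;*
3. *$u$ and $v$ are connected in $Y$ if $y_{U,u}>0$ and $y_{U',v}>0$ for some sets $U,U'\supseteq\{u,v\}$.*

**Lemma 2** *From a forest $F$ one can compute a forest $F^+$ with $c(F^+)\le3c(F)$ and the following property. For all $s,t\in V$ there are nodes $u,v$ in one component of $F^+$ with*
$$d(s,u)+d(v,t)\le2\,d_F(s,t).$$

**Proof:** Contract each component $C$ of $F$ and give it budget $c(C)$. Apply Theorem 5 and let $F^+=F\cup Y$.

Let $P$ be a shortest $s,t$-path in the contracted graph. Call a node $w$ of $P$ *large* if $y_{U,w}>0$ for some $U$ containing all of $P$. If $w$ is not large, then $P$ crosses every $U$ with $y_{U,w}>0$. By properties 1 and 2, the nodes of $P$ that are not large have total budget at most $c(P)$. Crossing their components thus adds at most $c(P)$ to the length of $P$.

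If no node is large, then $d(s,t)\le2c(P)$ and we take $u=v=s$. Otherwise let $u$ be the point where $P$ enters its first large node, and $v$ the point where it leaves its last. By property 3, $u$ and $v$ are connected in $F^+$. ■

## 3 An oblivious algorithm for buy-at-bulk

We first compute a sequence of forests, then cut each route into hops, and finally build the networks that carry the hops. Only the last step uses the schedule, and no step uses $f$.

### 3.1 Computing the levels

Choose powers of two $M_{\min}<M_{\max}$. We take $M_{\min}$ at most the smallest possible positive demand, and $M_{\max}$ at least the largest possible total demand. The *grid* consists of the powers of two from $M_{\min}$ to $M_{\max}$, and has polynomial size.

For each grid point, run the experiment of Lemma 1 independently $n+\lceil\log_2(\text{grid size})\rceil$ times. Let $B(M)$ be the minimum of $B_F(M)$ over all forests obtained in this way and the empty forest. Then $B$ is concave and non-decreasing, and $B(M)/M$ is non-increasing.

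**Lemma 3** *With probability at least $1-2^{-n}$, we have $B(M)\le28\cdot\mathtt{opt}_M$ for all $M>0$.*

**Proof:** By Markov's inequality and a union bound, with this probability $B(M)\le14\cdot\mathtt{opt}_M$ at every grid point. Rounding $M$ down to the grid loses a factor of two. Below $M_{\min}$, both $B(M)$ and $\mathtt{opt}_M$ are proportional to $M$. For $M\ge M_{\max}$ shortest paths are optimal, so $\mathtt{opt}_M=B_\emptyset(M)$. ■

We assume this event from now on. Set $M_0=M_{\min}$ and write
$$b_j=B(M_j),\qquad \ell_j=b_j/M_j .$$
Let $M_{j+1}$ be the smallest grid point $M>M_j$ with $B(M)\ge2b_j$ and $B(M)/M\le\ell_j/2$. If there is none, let $M_{j+1}=M_{\max}$. Stop at $M_J=M_{\max}$.

The point $M_{j+1}/2$ fails one of the two conditions. Hence, for every $j<J$,
$$b_{j+1}\le4b_j\qquad\text{or}\qquad\ell_j\le4\ell_{j+1}. \tag{3}$$
We call $j$ *flat* if the first alternative holds.

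Let $F_j$ be a forest attaining $B(M_j)$. By (2) we may take $F_J=\emptyset$. Let $F_j^+$ be the forest given by Lemma 2.

For $j<J$, form an auxiliary graph on the components of $F_j^+$ and of $F_{j+1}^+$, in which $C$ and $C'$ are adjacent if $d(C,C')\le\min\{c(C),c(C')\}$. For each edge of a spanning forest of this graph, add a shortest link between the two components to $F_j^+\cup F_{j+1}^+$. Let $K_j$ be a spanning forest of the result. Rooting the auxiliary forest and charging each link to its child component shows that
$$c(K_j)\le2\big(c(F_j^+)+c(F_{j+1}^+)\big)\le12\,\ell_j . \tag{4}$$

### 3.2 Cutting a route into hops

A *commodity* is a pair $(s,t)=(s_i,t_i)$ together with a positive value $q$ of $q_i$. We write $p=\Pr[q_i=q]$ and $\delta_j=d_{F_j}(s,t)$, suppressing the dependence on the commodity. By the choice of $F_j$,
$$\sum_{\text{commodities}}p\cdot\min\{q,M_j\}\cdot\delta_j\le b_j . \tag{5}$$

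Assign each commodity one *class* $j<J$ with $M_j\le q\le M_{j+1}$. Its *entry level* $j^-$ is $j+1$ if $j$ is flat, and $j$ otherwise. Its *exit level* $j^+$ is the smallest $m\ge j^-$ with $\delta_m>d(s,t)/8$. This exists because $\delta_J=d(s,t)$.

If $j^+=j^-$, the commodity makes a single *private hop* from $s$ to $t$. Otherwise, for $j^-\le m<j^+$, let $u_m,v_m$ be the nodes that Lemma 2 provides for $F_m$. The commodity visits
$$s,\ u_{j^-},\ \dots,\ u_{j^+-1},\ v_{j^+-1},\ \dots,\ v_{j^-},\ t .$$
The first and last hops are private. The hops $(u_m,u_{m+1})$ and $(v_{m+1},v_m)$ have *level* $m$, and the middle hop has level $j^+-1$. The *length* of a hop is the distance between its ends, and its *volume* is $pq$ times its length.

**Lemma 4** *Let $j<J$.*

1. *The private hops of class $j$ have total volume at most $32b_{j+1}$. Their lengths, weighted by $p$, sum to at most $32\ell_j$.*
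2. *Each hop of level $j$ has both ends in one component of $K_j$. These hops have total volume at most $18b_{j+1}$.*

**Proof:** We first show that, summing over class $j$,
$$\sum p\,\delta_{j^-}\le4\ell_j,\qquad\sum pq\,\delta_{j^-}\le4b_{j+1}. \tag{6}$$
If $j$ is flat, (5) for $j+1$ bounds the second sum by $b_{j+1}$. The first is then at most $b_{j+1}/M_j\le4\ell_j$. If $j$ is not flat, (5) for $j$ bounds the first sum by $\ell_j$. The second is then at most $M_{j+1}\ell_j\le4b_{j+1}$, by (3). The private hops of a commodity have total length at most $8\delta_{j^-}$, so part 1 follows.

For part 2, the ends of a middle hop of level $j$ are connected in $F_j^+$. If a commodity has other hops of level $j$, then $\delta_j,\delta_{j+1}\le d(s,t)/8$. Lemma 2 gives $d(u_m,v_m)\ge\frac34d(s,t)$ for $m=j,j+1$, and $d(u_j,u_{j+1})\le\frac12d(s,t)$. The two components concerned are therefore adjacent in the auxiliary graph, and so they are connected in $K_j$.

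In either case, the level-$j$ hops of the commodity have total length at most $2\delta_j+8\delta_{j+1}$. A commodity with such hops has class at most $j$. Summing over these commodities, (5) gives $\sum pq\,\delta_{j+1}\le b_{j+1}$. To $\sum pq\,\delta_j$, the classes below $j$ contribute at most $b_j$ by (5). Those of class $j$ have $j^-=j$ and contribute at most $4b_{j+1}$ by (6). The total volume is at most $(2\cdot5+8)b_{j+1}$. ■

### 3.3 Adding layers: A light network for one tree

Let $T$ be a tree with node set $X\subseteq V$, let $\kappa\ge2$ be an integer, and put $\varepsilon=1/36$. A pair $\{u,v\}\subseteq X$ has *scale* $r$ if $r$ is an integer power of two and $r\le d(u,v)<2r$.

We process the scales in increasing order. Let $G_r$ be the graph on $X$ consisting of $T$ and all critical pairs of scale less than $r$, with lengths $d$. A pair of scale $r$ is *critical* if its ends are more than $9r$ apart in $G_r$. The graphs $G_r$ may be heavy, and they are not part of the output.

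Put $T$ into layer $H_0$. Then carry out two steps for each scale $r$ that has a critical pair.

**[Hubs]** Among the endpoints of critical pairs of scale $r$, choose a maximal set $Z_r$ whose pairwise distances exceed $\varepsilon r$. Its members are the *hubs*. The *hub graph* joins any two hubs at distance at most $3r$.

**[Layers]** While hubs remain, pick one, and let $N_m$ be the set of hubs within $m$ edges of it in the remaining hub graph. Take the smallest $m\ge0$ with $|N_{m+1}|\le\kappa|N_m|$. Build a breadth-first tree on $N_{m+1}$, and put the edge from each hub at depth $i$ to its parent into layer $H_{m+1-i}$. Then delete $N_m$ from the hub graph.

An edge may belong to several layers. For $\kappa\ge n$ we always have $m=0$, so the output does not depend on $\kappa$ and consists of $H_0$ alone. We use this same output for $\kappa=\infty$.

To finish the algorithm, put
$$\mu_j=b_{j+1}/\ell_j\qquad(j<J)$$
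and apply the construction to each tree of $K_j$ with parameter $\kappa(\mu_j)$. Hops of level $j$ follow the paths of Lemma 6 below. Private hops use the direct edge.

## 4 Analyzing the cost of the routing

The analysis rests on the following bound, which is proved in Section 5.

**Lemma 5** *The hubs satisfy $\sum_r r\,|Z_r|=O(c(T))$.*

**Lemma 6** *For finite $\kappa$ and all $h\ge0$, we have $c(H_h)=O(\kappa^{1-h})\cdot c(T)$. For all $u,v\in X$ one can compute in polynomial time a $u,v$-path, with each edge assigned to a layer containing it, whose length in every layer is at most $108\,d(u,v)$.*

**Proof:** Consider one iteration of the layer step. By the choice of $m$, layer $h$ receives at most $|N_{m+1-h}|\le\kappa^{1-h}|N_m|$ edges if $h\le m$, and none otherwise. Each has length at most $3r$. The deleted sets $N_m$ partition $Z_r$, so scale $r$ adds at most $3r\kappa^{1-h}|Z_r|$ to $c(H_h)$. Lemma 5 gives the first claim.

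Next take an edge of the hub graph, and the first iteration that deletes one of its ends. Both ends lie in $N_{m+1}$. The path between them in the breadth-first tree has at most two edges per layer, so its length in each layer is at most $6r$.

We prove the second claim by induction on the scale $r$ of $\{u,v\}$, with the stronger bound $12r$ for critical pairs. Suppose the pair is critical. Let $z,z'$ be hubs within $\varepsilon r$ of $u,v$, respectively. They are adjacent in the hub graph. Connect $u$ to $z$ and $z'$ to $v$ by induction, and $z$ to $z'$ as above. The length in each layer is at most $2\cdot108\,\varepsilon r+6r=12r$.

If the pair is not critical, take a $u,v$-path of length at most $9r$ in $G_r$. Keep its edges from $T$, and replace its critical pairs by their paths. The length in each layer is at most $12\cdot9r=108r$.

Erasing loops after each step keeps all paths of polynomial size. ■

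### 4.1 The cost of the routing: A simple case

We first treat a single forest.

**Lemma 7** *There is an absolute constant $A$ with the following property. Let $K$ be a forest, and consider hops whose ends are connected in $K$. Each hop carries a random amount of flow, with arbitrary dependence. Let $D$ be the sum over the hops of expected flow times length. If the hops follow the paths of Lemma 6, with parameter $\kappa\in\{2,3,\dots,\infty\}$, then for all $\mu>0$ and all cost functions $f$ their expected cost is at most*
$$A\cdot\big(\mu\,c(K)+D\big)\cdot a_f(\mu)\cdot\gamma_f(\mu,\kappa).$$

**Proof:** Let $H_h$ be the union of the $h$-th layers of the trees of $K$. By subadditivity we may pay for each layer separately. The expected flow times length in a layer is at most $108D$.

For finite $\kappa$, apply (1) with $y=\mu\kappa^{h-1}$. Since $f(y)\kappa^{1-h}=\mu\,a_f(y)$, layer $h$ has expected cost at most
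$$f(y)\,c(H_h)+108\,D\,a_f(y)=O\big(\mu\,c(K)+D\big)\cdot a_f(\mu\kappa^{h-1}).$$
Now sum over $h\ge0$. For $\kappa=\infty$ there is only one layer, and it costs at most $108\,D\,a_f(0)$. ■

### 4.2 The cost of the routing: The general case

Level $j$ will be charged to the quantity $\ell_jf(\mu_j)=b_{j+1}a_f(\mu_j)$. The optimum can pay for all of these quantities together.

**Lemma 8** *For every cost function $f$, we have $\sum_{j<J}\ell_jf(\mu_j)\le1120\cdot\mathtt{opt}_f$.*

**Proof:** First let $f(x)=\min\{x,M\}$, and put $\theta_j=\min\{b_j,M\ell_j\}$ for $0\le j\le J$. If $M_j\le M$, then $\theta_j=b_j\le B(M)$. Otherwise $\theta_j=M\ell_j\le B(M)$.

Along the indices $j<J$, the numbers $b_j$ at least double and the numbers $\ell_j$ at least halve. Two geometric series and the term $j=J$ give $\sum_j\theta_j\le5B(M)$. By (3),
$$\ell_jf(\mu_j)=\min\{b_{j+1},M\ell_j\}\le4(\theta_j+\theta_{j+1}).$$
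The sum in the lemma is thus at most $40B(M)$, and Lemma 3 applies.

Now let $f$ be arbitrary. Let $W$ be the finite set consisting of the numbers $\mu_j$ and all positive edge flows that can occur in a solution. Interpolate $f$ linearly between the points of $W\cup\{0\}$, and continue it as a constant after $\max W$. The result is concave. It therefore equals $\sum_{M\in W}\nu_M\min\{x,M\}$, where $\nu_M\ge0$ is the drop in slope at $M$.

The cost of every solution decomposes in the same way, so $\mathtt{opt}_f\ge\sum_M\nu_M\mathtt{opt}_M$. The left side of the lemma is linear in $f$, and the claim follows from the first case. ■

**Proof of Theorem 2:** By subadditivity we may pay for each private hop and each level separately. By (1) with $y=\mu_j$ and Lemma 4, the private hops of class $j$ have expected cost at most
$$32\,\ell_jf(\mu_j)+32\,b_{j+1}a_f(\mu_j)=64\,\ell_jf(\mu_j).$$
By (4) and Lemmas 4 and 7, the hops of level $j$ have expected cost at most
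$$A\,(12+18)\,b_{j+1}\,a_f(\mu_j)\,\gamma_f(\mu_j,\kappa(\mu_j))=30A\cdot\gamma_f(\mu_j,\kappa(\mu_j))\cdot\ell_jf(\mu_j).$$
Since $\gamma_f\ge1$, summing over $j$ and applying Lemma 8 proves the bound. The only random event we have assumed is that of Lemma 3, which does not involve $f$. ■

**Proof of Theorem 1:** Use the schedule $\kappa\equiv2$. We have $a_f(M/2)\le2a_f(M)$, and $a_f(2^hM)\le2^{-h(1-\alpha)}a_f(M)$ for $h\ge0$. Hence $\gamma_f(M,2)\le2+2/(1-\alpha)$. ■

**Proof of Corollary 1:** Let $\kappa=\kappa(M)$ be the least positive integer with $a_f(M/\kappa)\ge2a_f(M)$, or $\infty$ if there is none. Then $\kappa\ge2$, and $\min\{\kappa,n\}$ can be found with $n$ evaluations of $f$.

If $\kappa=\infty$, then $\gamma_f(M,\infty)\le2$. Otherwise monotonicity of $f$ gives $a_f(M/\kappa)\le2a_f(M/(\kappa-1))\le4a_f(M)$. By regularity, for all $h\ge0$,
$$\frac{a_f(M\kappa^{h+1})}{a_f(M\kappa^h)}\le\frac{a_f(M)}{a_f(M/\kappa)}\le\frac12 .$$
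In both cases
$$\gamma_f(M,\kappa(M))\le6, \tag{7}$$
and Theorem 2 applies. ■

## 5 A general upper bound on the weight of the hubs

A packing argument gives $r|Z_r|=O(c(T))$ for each scale separately. To sum over the scales, we show that many hubs at scale $r$ allow $X$ to be traced by a much shorter tree at a slightly coarser resolution.

### 5.1 Observations: Frames

Regard $G_r$ as a continuous space in which each edge is a segment of its length. A *frame* for scale $r$ is a finite tree $S$, also regarded as continuous, together with a 1-Lipschitz map $S\to G_r$ whose image is within $\varepsilon r/4$ of every node of $X$, measured in $G_r$. Write $|S|$ for the total length of $S$, and let $\Phi(r)$ be the infimum of $|S|$ over all frames.

The tree $T$ is a frame, and a frame for scale $r$ is also one for scale $2r$. Hence
$$0\le\Phi(2r)\le\Phi(r)\le c(T). \tag{8}$$

Fix a scale $r$ with $Z_r\ne\emptyset$, and a frame $S$ with $|S|\le\Phi(r)+r$. Put
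$$\Delta=\Delta_r=\Phi(r)-\Phi(2^{11}r)+r .$$
Since $2^{11}\varepsilon/4\ge9$, we have the following.

> $(*)$ If a finite tree has a 1-Lipschitz map to $G_{2r}$ whose image is within $9r$ of every node of $X$, then its length is at least $|S|-\Delta$.

For each $x\in X$, fix a point $\hat x\in S$ whose image is within $\varepsilon r/4$ of $x$. Distances in $G_r$ dominate $d$. So for distinct hubs $z,z'$, the points $\hat z,\hat z'$ are more than $\varepsilon r/2$ apart in $S$.

Let $W_z$ be the ball of radius $\varepsilon r/8$ around $\hat z$ in $S$. Points in different balls are more than $\varepsilon r/4$ apart. There are at least two hubs, because one hub cannot be within $\varepsilon r$ of both ends of a critical pair. As $S$ is connected, each $W_z$ has total length at least $\varepsilon r/8$.

### 5.2 Observations: Two ways to shorten a frame

Root $S$ anywhere. Its *trunk* is the subtree consisting of the root and all points that have a descendant at distance at least $4r$. Every point of $S$ is within $4r$ of the trunk.

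Cut the trunk into paths at the root and at its own branch points. A point is *straight* if it lies on one of these paths, more than $4r$ away from both ends.

**Lemma 9** *The points of $S$ that are not straight have total length at most $5\Delta$.*

**Proof:** Applying $(*)$ to the trunk shows that the rest of $S$ has length at most $\Delta$. Let $\lambda$ be the number of leaves of the trunk other than the root. Below each of them hangs a path of length $4r$ outside the trunk, and these paths are disjoint. Thus $4r\lambda\le\Delta$.

The trunk is cut into at most $2\lambda$ paths. On each of them, the points that are not straight have length at most $8r$. The total is at most $\Delta+16r\lambda\le5\Delta$. ■

Call a hub $z$ *straight* if $W_z$ contains a straight point, and fix one such point $p_z$. Let $I_z$ be the trunk segment of length $8r$ centered at $p_z$. The *zone* of $z$ consists of $I_z$ and all parts of $S$ outside the trunk that are attached to $I_z$. Every point of the zone is within $8r$ of $p_z$, and the zone is joined to the rest of $S$ only at the two ends of $I_z$.

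Each hub $z$ belongs to a critical pair of scale $r$. Fix one, and call its other end $w_z$. For a straight hub $z$, the point $\hat w_z$ lies outside the zone of $z$. Otherwise $z$ and $w_z$ would be within
$$\varepsilon r/4+\varepsilon r/8+8r+\varepsilon r/4\le9r$$
of each other in $G_r$, and the pair would not be critical.

**Lemma 10** *Let $U$ be a set of straight hubs with pairwise disjoint zones. Suppose that none of these zones contains a point $\hat w_z$ with $z\in U$. Then $r|U|\le\Delta$.*

**Proof:** We modify $S$ once for each $z\in U$. Add a new edge of length $3r$ from $p_z$ to $\hat w_z$. Since $\{z,w_z\}$ is an edge of $G_{2r}$, the images of its ends are within $\varepsilon r/8+\varepsilon r/4+2r+\varepsilon r/4\le3r$ of each other in $G_{2r}$. So the map extends to the new edge and remains 1-Lipschitz.

By the hypotheses, earlier modifications have neither touched the zone of $z$ nor removed $\hat w_z$. The new edge therefore closes a cycle that contains one half of $I_z$. Delete the interior of that half, together with everything attached to this interior. The result is again a tree, and it is shorter by at least $4r-3r=r$.

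All points $p_z$ survive, and each deleted point was within $8r$ of one of them. The final image is thus within $8r+\varepsilon r/4\le9r$ of every node of $X$. Now apply $(*)$. ■

### 5.3 Summing over the scales

**Lemma 5 (restated)** *The hubs satisfy $\sum_r r\,|Z_r|=O(c(T))$.*

**Proof:** Fix $r$ as above. The balls $W_z$ are disjoint, so by Lemma 9 at most $40\Delta/(\varepsilon r)$ hubs are not straight.

Two zones meet only if their centers lie on the same trunk path within distance $8r$. The centers are more than $\varepsilon r/4$ apart, so a zone meets at most $65/\varepsilon$ zones, itself included. We can therefore select at least an $\varepsilon/65$ fraction of the straight hubs so that their zones are disjoint.

Among the selected hubs, draw an arc from $z$ to $z'$ if $\hat w_z$ lies in the zone of $z'$. This digraph has no loops and has out-degree at most one, so it is 3-colorable. Its largest color class satisfies the hypotheses of Lemma 10. Hence there are at most $195\Delta/(\varepsilon r)$ straight hubs, and
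$$r\,|Z_r|\le\frac{235}{\varepsilon}\,\Delta_r .$$

By (8), the differences $\Phi(r)-\Phi(2^{11}r)$ sum to at most $11c(T)$. A scale with hubs satisfies $r\le c(T)$, so these scales sum to at most $2c(T)$. Thus the numbers $\Delta_r$ of the scales with hubs sum to at most $13c(T)$. ■

## 6 A matching lower bound

We use graphs of large girth, the usual obstacle to sparse spanners. Fix $M>0$ and integers $\kappa\ge2$ and $g\ge2$. By Erdős and Sachs [8], there is a connected $2\kappa$-regular graph of girth greater than $g$. Let $n$ be its number of nodes. Give every edge length one, and make the ends of each of the $\kappa n$ edges a pair with deterministic demand $M/\kappa$.

Apply Lemma 7 to a spanning tree, with $D=nM$ and $\mu=M$, and choose its parameter as in (7). This shows that
$$\mathtt{opt}_f\le12A\cdot nM\cdot a_f(M)\qquad\text{for every regular }f. \tag{9}$$

**Lemma 11** *Every routing of this instance satisfies one of the following two inequalities for all cost functions $f$:*
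$$\mathtt{cost}_f\ge\frac{nM}{2}\,a_f(M/\kappa),\qquad\qquad \mathtt{cost}_f\ge\frac{nM}{4}\sum_{h=1}^{g}a_f(M\kappa^{3h}).$$

**Proof:** If at least half of the edges carry flow, the cost is at least $\frac{\kappa n}2f(M/\kappa)$. This is the first inequality.

Otherwise, at least half of the pairs avoid their own edge, so their paths have at least $g$ edges. Let $x_{e,h}$ be the total demand of the paths whose $h$-th edge is $e$. Such a path has one of at most $2(2\kappa)^{h-1}$ starting nodes, and each node belongs to $2\kappa$ pairs. Thus $x_{e,h}\le2(2\kappa)^hM/\kappa\le M\kappa^{2h}$.

Fix an edge $e$ with flow $x_e>0$, and consider $\sum_{h\ge1}x_{e,h}\,a_f(M\kappa^{3h})$. The terms with $M\kappa^{3h}\ge x_e$ sum to at most $x_ea_f(x_e)=f(x_e)$. Every other term is at most $\kappa^{-h}f(M\kappa^{3h})\le\kappa^{-h}f(x_e)$. The whole sum is therefore at most $2f(x_e)$.

Sum over $e$. Since $\sum_ex_{e,h}\ge nM/2$ for each $h\le g$, we obtain the second inequality. ■

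**Proof of Theorem 3:** For the upper bound, choose each $\kappa(M)$ within a factor of two of the infimum in the definition of $\Gamma(\mathcal F)$, and apply Theorem 2.

For the lower bound we may assume $\Gamma(\mathcal F)>42$, since $\sigma(\mathcal F)\ge1$. Let $42\le\rho<\Gamma(\mathcal F)$, and pick $M$ with $\sup_{f\in\mathcal F}\gamma_f(M,\kappa)>\rho$ for every $\kappa\in\{2,3,\dots,\infty\}$. Put
$$R(\kappa)=\sup_{f\in\mathcal F}\frac{a_f(M/\kappa)}{a_f(M)} .$$
Then $R(1)=1$ and $R(\kappa)\le2R(\kappa-1)$. Moreover $\sup_\kappa R(\kappa)=\sup_f\gamma_f(M,\infty)>\rho$. Let $\kappa$ be the least integer with $R(\kappa)>\rho/4$. Then $\kappa\ge2$ and $R(\kappa)\le\rho/2$.

Choose $f_1\in\mathcal F$ with $a_{f_1}(M/\kappa)>\frac\rho4a_{f_1}(M)$, and $f_2\in\mathcal F$ with $\gamma_{f_2}(M,\kappa)>\rho$. In $\gamma_{f_2}(M,\kappa)$, the term $h=-1$ is at most $\rho/2$, and the terms $h=0,1,2$ are at most one each. Hence
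$$\sum_{h\ge1}a_{f_2}(M\kappa^{3h})\ge\frac13\sum_{h\ge3}a_{f_2}(M\kappa^h)\ge\frac13\Big(\frac\rho2-3\Big)a_{f_2}(M)\ge\frac\rho7\,a_{f_2}(M).$$
Take $g$ so large that the first $g$ terms on the left sum to at least $\frac\rho8a_{f_2}(M)$. By Lemma 11 and (9), every routing has $\mathtt{cost}_f\ge\frac{\rho}{384A}\mathtt{opt}_f$ for $f=f_1$ or for $f=f_2$. ■

**Proof of Corollary 2:** For $f(x)=x^\alpha$ with $\alpha<1$, we have $\gamma_f(M,\infty)=\infty$ and
$$\gamma_f(M,\kappa)=\kappa^{1-\alpha}+\frac1{1-\kappa^{\alpha-1}}.$$
The supremum over $0\le\alpha\le1-\epsilon$ is $\Theta(\kappa+1/(\epsilon\log\kappa))$. Its minimum over $\kappa$ is $\Theta(\epsilon^{-1}/\log\epsilon^{-1})$.

Now let $f(x)=\min\{x,P\}$ with $1\le P\le\Lambda$. For $M\le1$ we have $\gamma_f(M,\infty)=1$. For $M>1$ we have $\gamma_f(M,\kappa)\le\kappa+\log_\kappa\Lambda+3$. Conversely, take $M=\sqrt\Lambda$. The price $P=1$ gives $\gamma_f(M,\kappa)\ge\min\{\kappa,\sqrt\Lambda\}$, and for finite $\kappa$ the price $P=\Lambda$ gives $\gamma_f(M,\kappa)\ge\frac12\log_\kappa\Lambda$. Balancing these bounds yields $\Gamma=\Theta(\log\Lambda/\log\log\Lambda)$.

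Both families are regular, so Theorem 3 applies. ■

Finally, the dependence on $\alpha$ in Theorem 1 cannot be improved. Suppose a routing must be within a fixed constant $C$ of optimal for $\sqrt x$. Take a constant $\kappa>(24AC)^2$. By (9), the routing cannot satisfy the first alternative of Lemma 11. For large $g$, the second alternative then forces a ratio of $\Omega\big(1/((1-\alpha)\log\kappa)\big)$ for $x^\alpha$ as $\alpha\to1$.
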